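# The Complete Set of Analytic Conserved Quantities of Minimum-Energy Trajectories About a Gravitating Body

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the real-analytic conserved quantities of minimum-energy continuous-thrust trajectories in the time-independent gravitational field of a bounded body of arbitrary shape. The quantities need only be analytic near the zero-thrust trajectories outside a large sphere, and they may depend polynomially on the time and on the accumulated cost. Near these trajectories, every such quantity is shown to be a function of the Hamiltonian, of the momenta of the rotations which preserve the field and, for the exact inverse-square field only, of the scaling integral. There are therefore exactly four, two, or one independent time- and cost-independent integrals in this class, according to whether the field is central, axisymmetric, or neither. For the inverse-square field, every algebraic conserved quantity of time, state and costate is also shown to be an algebraic function of the four known ones. The proof follows a conserved quantity through a very distant apocenter. An example shows that analyticity cannot be replaced by smoothness.

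## 1 Introduction

Conserved quantities have been sought since the early days of optimal space flight. Each one lowers the order of the boundary value problem produced by Pontryagin's principle, and sufficiently many would solve it by quadratures. For a power-limited engine with thrust acceleration $u$, the cost is $J=\frac12\int|u|^2dt$. In a potential $V$, the extremals are the solutions of

$$\ddot r=-\nabla V(r)+u,\qquad \ddot u=-\nabla^2V(r)\,u. \tag{1}$$

In a central field, the Hamiltonian $H$ and a vector $\Phi$ are conserved. In costate form, the vector integral can be found in Pines [1]. The scaling symmetry of the inverse-square field gives a further quantity which contains the time and the cost; see Edelbaum and Pines [2] for integrals of this type.

Negrete and Abdelkhalik [3] recently derived Eq. (1) from a Lagrangian and solved the Killing equations for its point symmetries in the inverse-square field. They obtained exactly $H$ and $\Phi$. Point symmetries, however, need not account for all conserved quantities. In the unpowered Kepler problem they miss the Laplace vector. The question remains whether Eq. (1) has hidden integrals.

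Approximate theories suggest that it might. After averaging over the orbital motion, large classes of transfers can be solved analytically [4, 5], and the averaged coplanar problem is integrable [6]. The closest negative result is due to Orieux, Caillau, Combot and Féjoz [7], who proved by differential Galois theory that the planar minimum-time Kepler problem is not meromorphically Liouville integrable. Their theorem concerns a different Hamiltonian. It excludes neither a single additional integral nor integrals defined only in the real domain. We know of no corresponding result for Eq. (1).

This paper proves a converse of Noether's theorem for Eq. (1), in the time-independent field of any bounded body. Suppose a conserved quantity is real analytic near the zero-thrust trajectories outside some sphere, and polynomial in $t$ and $J$. Then it is generated by the quantities that come from time translation, from the rotational symmetries of the field and, in the inverse-square case, from scaling (Theorem 1). For the inverse-square field, algebraic conserved quantities of time, state and costate are classified as well, whatever their singularities (Theorem 2). This is an analogue of Bruns' theorem on the three-body problem [8].

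As in Poincaré's method [9], we expand an integral in a small quantity, here the costate, and study the leading term. Poincaré's resonances are replaced by orbits which almost escape. The cost of steering such an orbit has a branch point at zero orbital energy, while an analytic integral has none. This yields a Killing equation which can be solved in every degree.

This paper is organized as follows. Section 2 gives the assumptions and the known conserved quantities. Section 3 studies the passage through a distant apocenter. Section 4 derives and solves the Killing equation and proves the two theorems. Section 5 presents examples and the limits of the result.

## 2 Background

### 2.1 The Gravitational Field

Let the gravitational parameter be $1$, and put $s=1/|r|$ and $n=r/|r|$. Let $\mathcal H_1$ be the space of constant functions on $S^2$. For $m\ge2$, let $\mathcal H_m$ be spanned by the constants and the spherical harmonics of degree $m$. We assume throughout that, for large $|r|$,

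$$V=-s+s^2U(s,n)=-s+\sum_{m\ge1}s^{m+1}Y_m(n),\qquad Y_m\in\mathcal H_m, \tag{2}$$

where $U$ is real analytic near $\{0\}\times S^2$.

This holds for the Newtonian potential of every bounded body of positive mass, with the origin at the center of mass. It also holds for every central potential which is analytic in $s$ at $s=0$ with leading term $-s$. The field is called *Keplerian* if all $Y_m$ vanish.

Fix any $R$ so large that Eq. (2) holds and $\nabla V\neq0$ for $|r|>R$. The state space is $\mathcal M=\{(r,v):|r|>R\}$.

### 2.2 Noether's Conserved Quantities

With the costate $p=(p_r,p_v)=(-\dot u,u)$, Eq. (1) is the Hamiltonian system on $T^*\mathcal M$ of

$$H=p_r\cdot v-p_v\cdot\nabla V+\tfrac12|p_v|^2 .$$

The zero section $p=0$ carries the *ballistic*, or zero-thrust, motion. The momentum of the rotations is

$$\Phi=r\times p_r+v\times p_v .$$

Up to sign and order, $H$ and the components of $\Phi$ are the four quantities of Ref. [3].

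For $\xi\in\mathbb R^3$ write $L_\xi Y=(\xi\times n)\cdot\nabla Y$, and let

$$\mathfrak g=\{\xi: L_\xi Y_m=0\text{ for all }m\}.$$

This Lie algebra has dimension $3$, $1$ or $0$. The orthogonal projection $\Phi_{\mathfrak g}$ of $\Phi$ onto $\mathfrak g$ is conserved. In the Keplerian case, differentiation shows that

$$\Psi=2r\cdot p_r-v\cdot p_v-3Ht+5J$$

is also conserved.

Let $\mathcal O$ be the ring of real-analytic functions defined on some neighborhood of the zero section of $T^*\mathcal M$. Two functions are identified if they agree on a smaller neighborhood. Let $\mathcal I\subset\mathcal O$ consist of the convergent power series in $H$ and $\Phi_{\mathfrak g}$. A function $F\in\mathcal O[t,J]$ is *conserved* if

$$\dot F:=\partial_tF+\tfrac12|p_v|^2\partial_JF+\{F,H\}=0,$$

where $\{F,G\}=F_q\cdot G_p-F_p\cdot G_q$ in canonical coordinates $(q,p)$.

### 2.3 Killing Tensors

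A *Killing tensor* of a Riemannian metric is an integral of its geodesic flow which is a homogeneous polynomial in the momenta. We use the following standard fact.

**Extension property.** *On a simply connected real-analytic Riemannian manifold, a Killing tensor defined over a connected open set extends to an analytic Killing tensor on the whole manifold.*

Indeed, Killing tensors of a given degree are the parallel sections of a linear connection, which is analytic when the metric is [10, Theorem 8]. For an analytic connection, the holonomy algebra is generated by the curvature and its covariant derivatives at one point [11, Chapter II, §10]. These annihilate any local parallel section.

## 3 Passage Through a Distant Apocenter

### 3.1 Coordinates

We use Binet's variables. Put $w=-n\cdot v$, $\ell=r\times v$ and $d\tau=s^2dt$. The ballistic equations become

$$s'=w,\qquad w'=-|\ell|^2s-\partial_sV,\qquad n'=\ell\times n,\qquad \ell'=-n\times\nabla_nU. \tag{3}$$

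They are analytic across $s=0$, and they conserve

$$\alpha=-|v|^2-2V=-w^2-|\ell|^2s^2-2V.$$

Since $w'=1$ at $s=0$, the hypersurface $w=0$ is transverse to the flow there. On it, $\alpha=2s+O(s^2)$. Let $\mathcal N$ be a small neighborhood of $\{s=0\}$ in this hypersurface, with coordinates $z=(\alpha,n,\ell)$. Its points with $\alpha>0$ are the apocenters of nearly parabolic orbits. Put

$$\mathcal P=\{\alpha=0\}=\{(n,\ell):|n|=1,\ n\cdot\ell=0\}\subset\mathcal N .$$

Fix $z_0\in\mathcal P$ and a small $\tau_0>0$. The flow of Eq. (3) gives analytic coordinates $(\tau,z)$ for $|\tau|\le\tau_0$ and $z$ near $z_0$. In them,

$$s=\sigma(z)+x(\tau,z)^2, \tag{4}$$

where $\sigma=\alpha/2+O(\alpha^2)$ and $x$ are analytic, $x(0,z)=0$ and $\partial_\tau x>0$. For $\alpha>0$ the whole arc lies in $\mathcal M$. **Its endpoints $\tau=\pm\tau_0$ lie in $\mathcal M$ for all $z$ near $z_0$, whatever the sign of $\alpha$.**

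**Lemma 1.** *Let $b(\tau,z)$ be analytic and let $q\ge1$ be an integer. For $\alpha>0$,*

$$\int_{-\tau_0}^{\tau_0}b\,s^{-q}d\tau=\alpha^{1/2-q}b_1(z)+b_2(z),$$

*with unique functions $b_1,b_2$ analytic near $z_0$. The first term, called the singular part, does not depend on $\tau_0$. Analytic dependence on parameters is preserved.*

*Proof.* Use $x$ as the variable of integration, and apply Weierstrass division by $(\sigma+x^2)^q$ to the numerator. The quotient contributes an analytic function. The remainder gives a combination, with analytic coefficients, of the integrals of $x(\sigma+x^2)^{-i}$ and $(\sigma+x^2)^{-i}$ for $1\le i\le q$.

Integrals of the first kind are analytic, because the endpoints are nonzero. An integral of the second kind is the integral over $\mathbb R$, which is a constant times $\sigma^{1/2-i}$, minus two analytic tails. Uniqueness holds because $\sqrt\alpha$ is not a quotient of analytic functions. Changing $\tau_0$ adds an analytic function. ∎

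### 3.2 The Cost of the Passage

Let $\zeta$ be the momentum conjugate to $z$. Regard $z$ as a function of the state, constant along each arc, and put

$$h=\tfrac12s^{-2}\,|\zeta\cdot\partial_vz|^2 .$$

For any function $\phi(s,w,n,\ell)$ we have

$$\partial_v\phi=-\phi_w\,n+s^{-1}\phi_\ell\times n, \tag{5}$$

so $s^4h$ is analytic. Define

$$c=\text{singular part of}\int_{-\tau_0}^{\tau_0} h\,d\tau,\qquad \Theta=\text{singular part of}\int_{-\tau_0}^{\tau_0} s^{-2}d\tau .$$

These are the singular parts of the cost and of the duration of the passage.

Choose local coordinates $\nu$ on $S^2$, and describe $\ell$ by its two components in an orthonormal tangent frame. Write $\zeta=(p_\alpha,p_\nu,p_\ell)$ and $\delta=\alpha p_\alpha$. Call a function on $T^*\mathcal N$ *regular* if it is a homogeneous polynomial in $\zeta$ whose coefficients are analytic near $\{\alpha=0,\ell=0\}$.

Regular functions, as well as $c$ and $\Theta$, expand in terms

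$$\alpha^i\,\delta^d\,\ell^\mu p_\ell^{\mu'}\,g(\nu,p_\nu).$$

We give such a term the *order* $i$ and the *weight* $-i+\frac12(|\mu|-|\mu'|)$. In a regular function, $i$ is an integer and $i+d\ge0$.

These gradings come from the cotangent lifts of the dilations $\alpha\mapsto\epsilon\alpha$ and

$$S_\epsilon(\alpha,n,\ell)=(\epsilon\alpha,\,n,\,\epsilon^{-1/2}\ell).$$

They are therefore independent of the choice of $\nu$ and of the frame, and they add under Poisson brackets. A function $g$ of weight $\omega$ satisfies

$$g\circ S_\epsilon=\epsilon^{-\omega}g,\qquad \{g,D\}=\omega g,\qquad\text{where } D=-\delta+\tfrac12\ell\cdot p_\ell .$$

The components of a regular function are regular, being subseries of an absolutely convergent series.

On $T^*\mathcal N$, the symbol $\Phi$ will denote the momentum of the simultaneous rotations of $n$ and $\ell$. Rotations which preserve $V$ preserve $\tau$, so $\Phi_{\mathfrak g}$ keeps its previous meaning. Both $\Phi$ and $D$ have order and weight zero.

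For $\alpha>0$, put $a=1/\alpha$, $j=\ell/\sqrt a$ and $\mathbf e=-\sqrt{1-|j|^2}\,n$. In the Keplerian case, $a$ is the semimajor axis and $\mathbf e$ is the eccentricity vector. The unit vectors $x_\pm=j\pm\mathbf e$ give the classical identification of the ellipses of a given size with $S^2\times S^2$ [12]. In the coordinates $(a,x_+,x_-)$ we have $D=ap_a$ and $\Phi=M_++M_-$, where $M_\pm$ is the momentum of the rotations of $x_\pm$ alone. The function

$$K=\tfrac12|M_++M_-|^2+\tfrac52|M_+-M_-|^2=5|M_+|^2+5|M_-|^2-2|\Phi|^2 \tag{6}$$

is the Hamiltonian of an analytic Riemannian metric on $S^2\times S^2$.

**Lemma 2.**

1. *We have $c=\frac{5\pi}2\alpha^{-7/2}|p_\ell|^2+{}$terms of order at least $-5/2$. All terms of $\Theta$ have order at least $-3/2$.*
2. *We have $c=\sum_{m\ge0}c_m$, where $c_m$ has weight $5/2-m$ and depends only on $Y_1,\dots,Y_m$. All terms of $\Theta$ have weight at most $3/2$.*
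3. *We have $c_0=\pi a^{5/2}(4D^2+K)$, and $\Theta\ne0$.*

*Proof.* (1) The statement on $\Theta$ is Lemma 1. By Eq. (5),

$$\zeta\cdot\partial_vz=-2p_\alpha v+s^{-1}b,$$

where $b$ is analytic and linear in $(p_\nu,p_\ell)$. At $s=w=0$ we have $b=p_\ell\times n$, since a variation of $\ell$ alone stays in $\mathcal N$.

For $\alpha>0$ we have $|v|^2=O(s)$, and $s$ is comparable to $\alpha+\tau^2$. Hence the coefficient of $p_\alpha^2$ in $\int h\,d\tau$ is $O(\alpha^{-1/2})$, and that of $p_\alpha$ is $O(\alpha^{-2})$. Only odd powers of $\sqrt\alpha$ occur in $c$, so these contributions have order at least $-5/2$. For the remaining term, the substitution $\tau=\sqrt\alpha\,y$ gives, as $\alpha\to0$,

$$\frac{\alpha^{7/2}}2\int s^{-4}|b|^2d\tau\longrightarrow 8|p_\ell|^2\int_{\mathbb R}\frac{dy}{(1+y^2)^4}=\frac{5\pi}2|p_\ell|^2 .$$

(2) Consider the analytic family

$$V^\epsilon(r)=\epsilon^{-1}V(r/\epsilon)=-s+\sum_m\epsilon^ms^{m+1}Y_m .$$

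The map $(t,r,v)\mapsto(\epsilon^{-3/2}t,\epsilon^{-1}r,\epsilon^{1/2}v)$ takes its ballistic orbits to those of $V$, and induces $S_\epsilon$. The singular parts for $V^\epsilon$ are therefore $\epsilon^{5/2}c\circ S_\epsilon$ and $\epsilon^{3/2}\Theta\circ S_\epsilon$. By Lemma 1 they are analytic at $\epsilon=0$, which gives the stated weights. The function $c_m$ is the coefficient of $\epsilon^m$, so it depends only on $V^\epsilon$ modulo $\epsilon^{m+1}$.

(3) At $\epsilon=0$ the field is Keplerian. For $\ell\neq0$, the rest of the revolution adds an analytic function to each integral. The full period is $2\pi a^{3/2}$, and Appendix A shows that the full integral of $h$ is $\pi a^{5/2}(4D^2+K)$. The map $j\mapsto-j$ exchanges $M_+$ and $M_-$, so it preserves $K$. Both expressions thus contain only odd powers of $\sqrt\alpha$, and are their own singular parts. The formula extends to $\ell=0$ by analyticity. ∎

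### 3.3 The Return Map

For $V^0=-s$, the solutions of Eq. (3) with $\ell\ne0$ have period $2\pi/|\ell|$ in $\tau$. Near any compact subset of $\mathcal P\setminus\{\ell=0\}$, the potential $V^\epsilon$ therefore has a return map $\mathcal R^\epsilon$ to $\mathcal N$ for small $\epsilon$. This map is analytic in $(\epsilon,z)$, preserves $\alpha$, and is the identity at $\epsilon=0$. Let $\mathcal R_m^\epsilon$ be the same map when only $Y_1,\dots,Y_{m-1}$ are retained.

**Lemma 3.** *There are vector fields $X_m[Y]$ on $\mathcal P\setminus\{\ell=0\}$, linear in $Y\in\mathcal H_m$, such that in local coordinates there*

$$\mathcal R^\epsilon=\mathcal R_m^\epsilon+\epsilon^mX_m[Y_m]+O(\epsilon^{m+1}), \tag{7}$$

*together with derivatives. The functions $\hat X_m[Y]=\zeta\cdot X_m[Y]$ satisfy*

$$\{\hat X_m[Y],\xi\cdot\Phi\}=\hat X_m[L_\xi Y],\qquad \{\hat X_m[Y],D\}=-m\hat X_m[Y]. \tag{8}$$

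*If $\hat X_m[Y]$ vanishes on a level set $\Phi=\Phi_0\ne0$, then $Y=0$.*

*Proof.* Let $X_m[Y]$ be the first variation of the return map when $-s$ is perturbed by $s^{m+1}Y$. Equation (7) follows from analytic dependence on parameters.

Let $[\cdot,\cdot]$ be the mechanical Poisson bracket in $(r,v)$. On $\mathcal N$, the coordinates $\ell$ and $n$ are the values of Kepler integrals, namely the angular momentum and the osculating apocenter direction. Over one elliptic revolution, the first variation of a Kepler integral $\phi$ is $[\phi,\chi]$, where

$$\chi=\oint s^{m+1}Y\,dt=|\ell|^{1-2m}\int_0^{2\pi}(1-e\cos\theta)^{m-1}\,Y\!\Big(n\cos\theta+\frac{\ell\times n}{|\ell|}\sin\theta\Big)d\theta$$

and $e$ is the eccentricity. This extends analytically to $e=1$.

On $\mathcal P$ the brackets are $[\ell_i,\ell_j]=\varepsilon_{ijk}\ell_k$, $[\ell_i,n_j]=\varepsilon_{ijk}n_k$ and $[n_i,n_j]=0$. They define the symplectic structure of $T^*S^2$. Thus $X_m[Y]$ is the Hamiltonian field of $\chi$, and the rotations are the Hamiltonian fields of the $\ell_i$. Equation (8) expresses the equivariance and the homogeneity of $\chi$.

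Use the symplectic form to identify covectors $\zeta$ with tangent vectors $\eta$, so that $\hat X_m[Y]=d\chi(\eta)$ and $\Phi=d\ell(\eta)$. The last hypothesis says that $\chi$ is constant on every curve along which $\ell=\ell_0+\lambda\Phi_0$. Such a curve, defined for all $\lambda$, passes through every point at which $\ell$ is not parallel to $\Phi_0$. Since $\chi\to0$ as $|\ell|\to\infty$, we get $\chi=0$ on $\mathcal P\setminus\{\ell=0\}$.

It remains to see that $Y\mapsto\chi$ is injective at $e=1$. Its kernel is invariant under rotations and contains no nonzero constant. For $m\ge2$, there is a harmonic of degree $m$ which equals $\cos(m-2)\theta$ on the equator. The Fourier coefficient of $(1-\cos\theta)^{m-1}$ of index $m-2$ is nonzero, so this harmonic is not in the kernel. The constants and the harmonics of degree $m$ are inequivalent irreducible representations. Hence the kernel is zero. ∎

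## 4 Conserved Quantities for Minimum-Energy Trajectories

To include the dependence on time and cost, we study the equation

$$\dot W=A+B\dot J,\qquad W\in\mathcal O,\quad A,B\in\mathcal I. \tag{9}$$

### 4.1 The Killing Equation

The ballistic vector field does not vanish on $\mathcal M$. Hence $\Sigma=\{H=0\}$ is a smooth hypersurface near the zero section. Its linearization in $p$ is the bundle $\Sigma_0$ of covectors which annihilate the ballistic field.

Let $k\ge-1$ be an integer such that

$$W|_\Sigma=O(|p|^k),\qquad A(0,\Phi_{\mathfrak g})=O(|\Phi_{\mathfrak g}|^{k+1}),\qquad B(0,\Phi_{\mathfrak g})=O(|\Phi_{\mathfrak g}|^{k-1}). \tag{10}$$

Let $f$, $A_*$, $B_*$ be the homogeneous terms of these degrees, a term of negative degree being zero. Then $f$ is an analytic function on $\Sigma_0$. The terms of degree $k$ in Eq. (9) show that $f$ is invariant under the cotangent lift of the ballistic flow.

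In the coordinates of Section 3.1, $f$ is therefore a function of $(z,\zeta)$ alone. Evaluating it at $\tau=\tau_0$ shows that it is analytic across all of $\mathcal P$. For small $\epsilon>0$, the orbits of $V$ which correspond to $\mathcal R^\epsilon$ stay in $|r|>R$. Consequently,

$$f\circ S_\epsilon\ \text{ is invariant under the cotangent lift of }\mathcal R^\epsilon . \tag{11}$$

This holds first for $\alpha>0$, and then for $\alpha=0$ by continuity.

In the same coordinates,

$$H=s^2p_\tau+\tfrac12|p_\tau\partial_v\tau+\zeta\cdot\partial_vz|^2 .$$

With $\tau$ as the independent variable, the motion on $\Sigma$ has the Hamiltonian $-p_\tau=h+O(|\zeta|^3)$. Moreover, $dt/d\tau=s^{-2}+O(|\zeta|)$ and $dJ/d\tau=h+O(|\zeta|^3)$. Write $W|_\Sigma=f+W_{k+1}+\cdots$ in powers of $\zeta$. The terms of degree $k+1$ in Eq. (9) are

$$\partial_\tau W_{k+1}+\{f,h\}=A_*s^{-2}+B_*h .$$

Integrate from $-\tau_0$ to $\tau_0$, with $\alpha>0$. The two boundary values of $W_{k+1}$ are analytic at $\alpha=0$. Taking singular parts therefore eliminates $W_{k+1}$ and leaves

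$$\{f,c\}=A_*\Theta+B_*c. \tag{12}$$

When $A_*=B_*=0$, this is the equation for a Killing tensor of the quadratic Hamiltonian $c$.

### 4.2 Solving the Killing Equation

The Keplerian Hamiltonian $c_0$ has the additional integrals $|M_\pm|^2$, but they are not regular at $\alpha=0$. The next lemma extracts the consequences of regularity.

**Lemma 4.** *Let $f$ be regular. Suppose all terms of $\{f,c\}$ have order at least $-7/2$ and weight at most $5/2$. Then all terms of $f$ have order at least $0$ and weight at most $0$.*

*Proof.* Put $c^*=\alpha^{-7/2}|p_\ell|^2$. First consider a nonzero regular function $\phi=\alpha^i\psi$ of pure order $i$ and weight $\omega$, with $\{\phi,c^*\}=0$. This equation reads

$$2\,p_\ell\cdot\partial_\ell\psi+\tfrac72|p_\ell|^2\partial_\delta\psi=0 .$$

If $i<0$, regularity makes $\psi$ divisible by $\delta$, and the lowest power of $\delta$ in the equation gives a contradiction. Thus $i\geq0$.

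The coefficient of the highest power of $\delta$ in $\psi$ is annihilated by $p_\ell\cdot\partial_\ell$. This operator and $\ell\cdot\partial_{p_\ell}$ generate an action of $\mathfrak{sl}_2$ on the polynomials of each degree in $(\ell,p_\ell)$. Their commutator has the eigenvalue $|\mu'|-|\mu|$ on $\ell^\mu p_\ell^{\mu'}$. Highest weights of finite-dimensional representations are nonnegative, so $|\mu|\le|\mu'|$. Hence $\omega\le0$.

Now suppose that the lowest order $i$ in $f$ is negative. The terms of order $i-7/2$ in $\{f,c\}$ vanish. By Lemma 2(1), every weight component of the order $i$ part of $f$ commutes with $c^*$. We have just excluded this.

Finally, suppose that $f$ has terms of positive weight. Let $i$ be the least order among them, and let $\phi\neq0$ be a component of order $i$ and weight $\omega>0$. Since $c$ has weights at most $5/2$, the component of $\{f,c\}$ of order $i-7/2$ and weight $\omega+5/2$ is $\frac{5\pi}2\{\phi,c^*\}$. It must vanish, which is again excluded. ∎

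**Lemma 5.** *Let $g$ be regular, of pure weight $\omega\le0$, with no terms of negative order.*

1. *If $\omega<0$ and $\{g,c_0\}$ is independent of $D$, then $g=0$.*
2. *If $\omega=0$ and $\{g,c_0\}=0$, then $g$ is a polynomial in $\Phi$.*

*Here dependence on $D$ refers to the variables $a$, $D$ and a point of $T^*(S^2\times S^2)$.*

*Proof.* Write $g=a^\omega\gamma$, where $\gamma$ is a polynomial in $D$ whose coefficients are analytic on $T^*(S^2\times S^2)$ over a neighborhood of $\{j=0\}$. Then

$$\{g,c_0\}=\pi a^{\omega+5/2}\Big(8\omega D\gamma-\tfrac52(4D^2+K)\,\partial_D\gamma+\{\gamma,K\}\Big).$$

If $\gamma\ne0$ has degree $d$ in $D$, the coefficient of $D^{d+1}$ in the parentheses is $8\omega-10d$ times the leading coefficient of $\gamma$. It can vanish only for $\omega=d=0$. This proves (1).

In case (2), $g$ is thus independent of $a$ and $D$, and commutes with $K$. By Section 2.3 it extends to a Killing tensor on $S^2\times S^2$.

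The terms of $g$ which survive at $j=0$ have $\mu=0$. As their weight is zero and $i\ge0$, they also have $i=0$ and $\mu'=0$. Moreover $\delta=-D$ there. So at $j=0$ the function $g$ depends only on $(\nu,p_\nu)$, that is, only on $(n,\Phi)$.

Where $M_+$ and $M_-$ are linearly independent, the functions $|M_+|$, $|M_-|$, $|\Phi|$ generate three commuting $2\pi$-periodic flows. The first two rotate $x_\pm$ about $M_\pm$, and the third rotates everything about $\Phi$. By Eq. (6), the flow of $K$ combines them with the frequencies $10|M_+|$, $10|M_-|$, $-4|\Phi|$. These are rationally independent on a dense set. Hence $g$ is invariant under all three flows.

The first two flows move any such point to one where $x_+=-x_-$ is perpendicular to both $M_+$ and $M_-$. There $j=0$ and $n\perp\Phi$. The third flow then moves $n$ to any prescribed unit vector perpendicular to $\Phi$. Hence $g$ is a function of $\Phi$ alone. This function is a polynomial, because $\Phi$ maps a generic cotangent fiber linearly onto $\mathbb R^3$. ∎

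The multipoles of the field can now be treated one at a time.

**Proposition 6.** *In the setting of Section 4.1, $A_*=0$ and*

$$f=P(\Phi_{\mathfrak g})-\tfrac25B_*D$$

*for some polynomial $P$. Furthermore, $B_*=0$ unless the field is Keplerian.*

*Proof.* By Eq. (12) and Lemma 2, Lemma 4 applies to $f$. Let $f_\omega$ denote its component of weight $\omega$. The terms of weight $5/2$ in Eq. (12) give $\{f_0,c_0\}=B_*c_0$. Since $\{D,c_0\}=-\frac52c_0$, Lemma 5(2) gives

$$f_0=P(\Phi)-\tfrac25B_*D$$

for a polynomial $P$ on $\mathbb R^3$. We prove by induction on $m\geq1$ that, for all $\Phi_0\in\mathbb R^3$,

$$B_*(\Phi_0)Y_m=0,\qquad L_{\nabla P(\Phi_0)}Y_m=0. \tag{13}$$

Assume this for all indices below $m$, and consider the potential truncated after $Y_{m-1}$. If $B_*\ne0$, it is Keplerian. If $B_*=0$, then $f_0$ is a polynomial in the momenta of its rotational symmetries. In both cases $f_0$ is invariant under the lift of $\mathcal R^\epsilon_m$, and $\{f_0,c_i\}=B_*c_i$ for $i<m$. Hence

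$$\{f-f_0,c\}=A_*\Theta+\text{terms of weight at most }\tfrac52-m .$$

Suppose the highest nonzero component $f_\omega$ of $f-f_0$ had $\omega>-m$. Then $\{f_\omega,c_0\}$ would be a component of $A_*\Theta$, which is independent of $D$. This contradicts Lemma 5(1). Therefore

$$f-f_0\ \text{ has weights at most }-m. \tag{14}$$

Restrict now to $\alpha=0$. Since no negative orders occur, $f$ is independent of $p_\alpha$ there, and so is a function on $T^*\mathcal P$. Since no positive weights occur, its Taylor series in $\ell$ is a polynomial. By analyticity, $f$ equals this polynomial over all of $\mathcal P$. Thus

$$f\circ S_\epsilon=f_0+\epsilon^mg_\epsilon,$$

where $g_\epsilon$ is a polynomial in $\epsilon^{1/2}$.

Insert this in Eq. (11) and use Eq. (7). As $\mathcal R^\epsilon$ tends to the identity, the change in $\epsilon^mg_\epsilon$ is $o(\epsilon^m)$. The coefficient of $\epsilon^m$ therefore gives $\{\hat X_m[Y_m],f_0\}=0$.

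The polynomial $B_*$ commutes with $\hat X_m[Y_m]$, because $\mathfrak g$ preserves $Y_m$. By Eq. (8), it follows that $\hat X_m[Y]$ vanishes on $\Phi=\Phi_0$, where

$$Y=L_{\nabla P(\Phi_0)}Y_m+\tfrac{2m}5B_*(\Phi_0)Y_m\in\mathcal H_m .$$

Lemma 3 gives $Y=0$ for $\Phi_0\neq0$, and hence for all $\Phi_0$. The two summands are orthogonal in $L^2(S^2)$, so both vanish. This proves Eq. (13).

Equation (13) shows that $\nabla P$ takes its values in $\mathfrak g$, so that $P$ depends only on $\Phi_{\mathfrak g}$. It also shows that $B_*=0$ unless all $Y_m$ vanish. Since Eq. (14) holds for every $m$, we have $f=f_0$. Then $\{f,c\}=B_*c$, so $A_*\Theta=0$ and $A_*=0$. ∎

### 4.3 Analytic Conserved Quantities

**Proposition 7.** *Suppose Eq. (9) holds. If the field is Keplerian, suppose also that $B=0$. Then $A=B=0$ and $W\in\mathcal I$.*

*Proof.* Choose a state with $r\times v\ne0$ and $r\cdot v\ne0$. There the ballistic field and the three rotation fields are linearly independent. On the cotangent fiber at this state, the map $p\mapsto(H,\Phi_{\mathfrak g})$ therefore has a local analytic right inverse $\varsigma$, with $\varsigma(0)=0$. Subtracting $(W\circ\varsigma)(H,\Phi_{\mathfrak g})\in\mathcal I$ from $W$, we may assume that $W\circ\varsigma=0$. We must show that $W=A=B=0$.

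Suppose not. Divide $W,A,B$ by the largest power of $H$ which divides all three. Equation (9) and the condition $W\circ\varsigma=0$ persist, and the three functions do not all vanish on $\Sigma$. Take the largest $k$ for which Eq. (10) holds. Then $f,A_*,B_*$ are not all zero.

By Proposition 6, $A_*=B_*=0$ and $f=P(\Phi_{\mathfrak g})$. The last identity holds on all of the connected manifold $\Sigma_0$, by analyticity. It follows that

$$0=W(\varsigma(0,\phi))=P(\phi)+O(|\phi|^{k+1}).$$

Hence $P=0$, a contradiction. ∎

**Theorem 1.** *Let $V$ satisfy Eq. (2), and let $F\in\mathcal O[t,J]$ be conserved.*

1. *If the field is not Keplerian, then $F$ is a convergent power series in $H$ and $\Phi_{\mathfrak g}$.*
2. *If the field is Keplerian, then $F$ is a polynomial in $\Psi$ whose coefficients are convergent power series in $H$ and $\Phi$.*

*Proof.* For $F\in\mathcal O$, this is Proposition 7 with $A=B=0$.

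The operators $\partial_t$ and $\partial_J$ take conserved quantities to conserved quantities. If $F$ has positive degree in $(t,J)$, a suitable derivative of $F$ (possibly $F$ itself) has the form $W-At-BJ$, with $W,A,B\in\mathcal O$ and $(A,B)\ne0$. Then $A$ and $B$ are conserved, so they lie in $\mathcal I$, and Eq. (9) holds. In case (1) this contradicts Proposition 7.

In case (2), eliminate $J$ to write $F=\sum F_i\Psi^i$ with $F_i\in\mathcal O[t]$. Each $F_i$ is conserved. The preceding argument applies to it with $B=0$, and gives $F_i\in\mathcal I$. ∎

**Corollary.** *Let $V$ satisfy Eq. (2). Let $\Omega$ be a connected open subset of phase space on which $H$ is analytic, and which contains all points with $p=0$ and $|r|$ sufficiently large. The maximal number of functionally independent real-analytic first integrals on $\Omega$ is $1+\dim\mathfrak g$. In particular, Eq. (1) is not real-analytically Liouville integrable on $\Omega$.*

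*Proof.* By Theorem 1, the differential of any such integral is linearly dependent on those of $H$ and $\Phi_{\mathfrak g}$ on an open set. By analyticity this holds throughout $\Omega$. Liouville integrability would require six independent integrals. ∎

### 4.4 Algebraic Conserved Quantities

An algebraic expression may be singular on the zero-thrust trajectories, so Theorem 1 does not apply to it directly. Its denominator can be removed by a variant of the time-reversal argument for Darboux polynomials [13].

**Theorem 2.** *Let $V=-1/|r|$ in three dimensions. Every algebraic function of $(t,r,v,u,\dot u)$ which is conserved on some connected open set is an algebraic function of $H$ and $\Phi$.*

*Proof.* Put $\rho=|r|$ and

$$\mathcal A=\mathbb R[t,r,\rho^{\pm1},v,u,\dot u].$$

This ring is obtained from the coordinate ring of the real sphere $S^2$ by adjoining independent variables and inverting $\rho$. It is therefore a unique factorization domain [14].

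The time derivative along Eq. (1) is a derivation $Z$ of $\mathcal A$. Apply $Z$ to the monic minimal equation of the conserved function over the fraction field of $\mathcal A$. By minimality, all its coefficients are conserved. It thus suffices to treat $F=Q_1/Q$ with coprime $Q_1,Q\in\mathcal A$. In that case $Q$ divides $ZQ$.

Give $t,r,\rho,v,u,\dot u$ the degrees $-1,0,0,1,2,3$. Then $Z=Z_++Z_-$, where

$$Z_+=\partial_t+v\cdot\partial_r+u\cdot\partial_v+\dot u\cdot\partial_u$$

has degree $1$. The gravitational part $Z_-$ has degree $-1$ and is odd in $\rho$. Let $\iota$ be the automorphism of the domain $\mathcal A\otimes\mathbb C$ which changes the sign of $\rho$, keeping $r$ fixed, and multiplies terms of degree $d$ by $\mathrm i^d$. Then $\iota Z=\mathrm iZ\iota$. Hence

$$\Pi=Q\cdot\iota Q\cdot\iota^2Q\cdot\iota^3Q$$

satisfies $Z\Pi=\Lambda\Pi$, with $\Lambda\in\mathcal A\otimes\mathbb C$ and $\iota\Lambda=\mathrm i\Lambda$.

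Comparison of degrees shows that $\Lambda$ does not contain $t$ and has degree at most $1$. The relation $\iota\Lambda=\mathrm i\Lambda$ then makes $\Lambda$ a linear form in $v$, with coefficients even in $\rho$.

The part $\Pi^*$ of highest degree of $\Pi$ is also even in $\rho$. Multiply $\Pi$ by an integer power of $\rho^2$, which preserves these properties, so that $\Pi^*$ becomes a polynomial in $(t,r,v,u,\dot u)$ not divisible by $r\cdot r$. We have $Z_+\Pi^*=\Lambda\Pi^*$. Since $r\cdot r$ is irreducible, $\Lambda$ is a polynomial. Since $Z_+$ does not raise the ordinary degree of a polynomial, $\Lambda$ is constant, and hence zero.

So $\Pi$ and $F\Pi$ are conserved, and their real and imaginary parts belong to $\mathcal O[t]$. By Theorem 1 these parts belong to $\mathcal I$. Thus $F$ is functionally dependent on the four independent functions $H,\Phi$. For algebraic functions, functional dependence implies algebraic dependence. ∎

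## 5 Examples and Limits of the Result

**Particular bodies.** For a point mass, the four quantities of Ref. [3] generate all first integrals which are analytic in the sense above, or algebraic. For an oblate planet with $J_2\ne0$ and arbitrary higher zonal harmonics, the analytic integrals are generated by $H$ and the polar component of $\Phi$. The same holds for two fixed centers, although their ballistic motion is integrable. For a nonrotating body with three distinct principal moments of inertia, only $H$ remains.

**Other costs.** When $B=0$, the proof of Theorem 1 uses only the rotational invariance of the control term and its quadratic part. The conserved quantities in $\mathcal O[t]$ are therefore still the power series in $H$ and $\Phi_{\mathfrak g}$ if $\frac12|p_v|^2$ is replaced by any analytic function of $|p_v|^2$ with the same leading term. A positive bound on the thrust also changes nothing, since it is inactive near $p=0$.

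**Smooth integrals.** Analyticity cannot be weakened to $C^\infty$. Measure $r$ and $u$ in a large unit of length $L$. Equation (1) becomes

$$\ddot r=u+O(L^{-3}|r|^{-2}),\qquad \ddot u=O(L^{-3}|r|^{-3}|u|).$$

Compare with $r_*=(t+t^3,1,0)$ and $u_*=\ddot r_*$. As long as $|r-r_*|/(1+|t|)^3$ and $|u-u_*|/(1+|t|)$ are small, both error terms have time integrals $O(L^{-3})$. For large $L$, a continuity argument then shows that all solutions starting in a small closed ball of the hyperplane $r_1=0$, centered at the initial data of $(r_*,u_*)$, exist for all time and satisfy $\dot r_1\ge\frac12$.

These solutions fill a closed tube, and each crosses the ball once. Any smooth function supported in the interior of the ball extends to a global smooth first integral, constant along the solutions and zero outside the tube. This gives eleven smooth integrals which are independent on an open set.

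## 6 Conclusion

For minimum-energy flight in the time-independent field of a bounded body, time translation, rotation and scaling account for every conserved quantity which is analytic near the distant zero-thrust trajectories and polynomial in time and cost. In the inverse-square field, allowing algebraic functions of time, state and costate produces nothing new. The additional integrals of the averaged problem are singular at the escape energy, and so cannot be the leading terms of exact integrals in the analytic class considered here. Integrals defined only near elliptic orbits, and transcendental integrals which are singular at zero thrust, are not covered by these results.

## Appendix

### A. The Cost of One Kepler Revolution

The following average is the classical averaged Hamiltonian of power-limited transfer [4, 5, 6]. We derive it in the form used in Lemma 2.

By scaling, take $a=1$. Let $0<e<1$ and $\beta=\sqrt{1-e^2}$. Use the orbital frame $e_1,e_2,e_3$, in which $\mathbf e=e\,e_1$ and $j=\beta e_3$. With the eccentric anomaly $\psi$ and $\rho=1-e\cos\psi$,

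$$r=(x,y,0)=(\cos\psi-e,\ \beta\sin\psi,\ 0),\qquad v=\rho^{-1}(-\sin\psi,\ \beta\cos\psi,\ 0),\qquad dt=\rho\,d\psi .$$

An infinitesimal change $dv$ of the velocity gives

$$da=2v\cdot dv,\qquad d\ell=r\times dv,\qquad d\mathbf e=2(v\cdot dv)r-(r\cdot dv)v-(r\cdot v)\,dv .$$

Let $\Phi_1,\Phi_2,\Phi_3$ be the components of $\Phi$ in the orbital frame, let $p_e$ be conjugate to $e$, and put $r^\perp=(-y,x,0)$. These formulas give

$$\zeta\cdot\partial_vz=2Dv+p_e\,(v_yr^\perp+\beta e_2)-\frac{\Phi_3}{e}(v_xr^\perp+\beta e_1)+\frac{\Phi_1x+\Phi_2y}{\beta}\,e_3 .$$

In the time average of the square, all cross terms vanish. This follows from $v\cdot r^\perp=\beta$, from $\langle v\rangle=0$, and from parity in $\psi$. The remaining averages are

$$\langle|v|^2\rangle=1,\quad \langle\rho^2v_x^2\rangle=\tfrac12,\quad \langle\rho^2v_y^2\rangle=\langle y^2\rangle=\tfrac{\beta^2}2,\quad \langle xv_y\rangle=-\langle yv_x\rangle=\tfrac\beta2,\quad \langle x^2\rangle=\tfrac12+2e^2 .$$

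Therefore

$$\langle|\zeta\cdot\partial_vz|^2\rangle=4D^2+\tfrac12|\Phi|^2+\tfrac52\Big(\frac{\beta^2}{e^2}\Phi_3^2+\beta^2p_e^2+\frac{e^2}{\beta^2}\Phi_1^2\Big).$$

The function $\xi\cdot(M_+-M_-)$ generates $dj=\xi\times\mathbf e$, $d\mathbf e=\xi\times j$. Taking $\xi=e_1,e_2,e_3$ in turn gives

$$M_+-M_-=\Big(-\frac\beta e\Phi_3,\ \beta p_e,\ -\frac e\beta\Phi_1\Big).$$

The average is thus $4D^2+K$. Multiplying by half the period and restoring the scale gives $\oint h\,d\tau=\pi a^{5/2}(4D^2+K)$.

### B. The Two Dimensional Case

Theorem 1 also holds for planar motion in a central field satisfying Eq. (2). Here $n\in S^1$, and $\ell$ and $\Phi$ are scalars. Only two steps change.

In Lemma 3, $Y$ is a constant, and $\chi$ is a positive multiple of $Y|\ell|^{1-2m}$. Then $\hat X_m[Y]=\chi'(\ell)\Phi$, and the last assertion of the lemma is immediate.

In Lemmas 2 and 5, the product $S^2\times S^2$ is replaced by the single sphere of vectors $j+\mathbf e$. If $M$ is the momentum of its rotations, Appendix A gives $K=\frac52|M|^2-2\Phi^2$. A Killing tensor is then invariant under the periodic flows of $|M|$ and $\Phi$. Every great circle meets the equator $j=0$, where $g$ depends only on $(n,\Phi)$. So $g$ is again a polynomial in $\Phi$.

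The planar problem therefore has exactly two independent first integrals in $\mathcal O$, while Liouville integrability would require four.
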